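# Optimal control of anthracnose: uniqueness, a sharp existence threshold and the cost of Lipschitz controls

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study the within-host and diffusion models of anthracnose due to Fotsa, Houpa, Békollé, Thron and Ndoumbé, with their quadratic cost and with coefficients independent of the state. For bounded measurable data and any horizon, we prove that there is at most one optimal measurable control, and that the maximum principle is necessary and sufficient. An optimal control exists for all data if and only if the efficiency parameter $\theta_1$ is at most $1/3$. When $\theta_1>1/3$, the inhibition pressure is a positive constant and the control weight is a constant in an explicit interval, no initial state admits an optimal control on long horizons. In that case we consider, in a three-dimensional domain, the restrictions $\|\partial_tu\|_{H^1}\le K$ and $\|\nabla u\|_{L^2}\le C$ under which existence was previously obtained. We show that the long-run loss per unit time which they cause is, up to constant factors,
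$$\Big(1+C+\min\{K^{3/4},\,K^{2/3}(1+C)^{2/9}\}\Big)^{-1}.$$

**Keywords**— Anthracnose, bilinear control, maximum principle, relaxation, scaling law.

**AMS Classification**— 49J20, 49K20, 49J45, 92D30.

## I. Introduction

Anthracnose is caused by fungi of the genus *Colletotrichum*, and it damages coffee, mango and many other crops. Fungicides slow the disease, at a financial and environmental price. Fotsa et al. [1] turned this trade-off into an optimal control problem. The present paper determines when that problem has a solution, characterizes the solution, and measures what is lost by requiring a regular treatment.

### A. The anthracnose control problem

The state in [1] is an inhibition rate $\theta\in[0,1]$, and the control is an effort $u\in[0,1]$. In a domain $\Omega\subset\mathbb R^3$ with no-flux boundary conditions, they satisfy
$$\partial_t\theta=\alpha\Big(1-\frac{\theta}{1-\theta_1u}\Big)+\operatorname{div}(A\nabla\theta).$$
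Here $\alpha\ge0$ is the inhibition pressure, and $\theta_1\in\,]0,1[$ measures the efficiency of the treatment. The cost is
$$\int_0^T\!\!\int_\Omega(\theta^2+k_1u^2)\,dx\,dt+\int_\Omega k_2\,\theta(T)^2\,dx .$$

### B. Results in the literature

Theorem 12 of [1] gives a minimizer in the class $U^{K,C}$ of controls such that, for all $s,t\in[0,T]$,
$$\|u(t)-u(s)\|_{H^1(\Omega)}\le K|t-s|,\qquad \|\nabla u(t)\|_{L^2(\Omega)}\le C. \tag{1}$$
Theorem 14 there gives a necessary condition, assuming that an optimal control exists and that its semigroup is invertible. This semigroup is compact for positive times, so it has no bounded inverse. Theorem 5 of [1] states uniqueness for the model without diffusion. Its proof relies on uniqueness for a nonlinear two-point boundary problem, which is not established there. The sequel [2] adds pulse controls, and studies existence and necessary conditions for a different cost, linear in $\theta$ and $u$.

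For general bilinear evolution equations, uniqueness usually requires a short horizon or small data. El Mezegueldy and Dardour [3] recently obtained it on every horizon for stable systems steered to zero, with a scalar control, a sparsity term and a sufficiently large control weight. For finite-dimensional positive systems with diagonal control, Colaneri et al. [4] showed that the cost is convex in the control, so that Pontryagin solutions are optimal; see also Rantzer and Bernhardsson [5]. Proposition 4 below is a quantitative parabolic form of their idea. It does not make the present problem convex, because $u^2$ need not be a convex function of $1/(1-\theta_1u)$.

We borrow several other methods. Relaxation is classical [6]. The monotonicity argument in Theorem 7 follows that of Lasry and Lions [7], applied to long horizons in [8]. Its conclusion is a finite-time turnpike property, a phenomenon studied for nonsmooth tracking costs in [9]. Finally, our scaling law uses the approach developed for microstructure in materials: an interpolation inequality for the lower bound, as in [10], and periodic or multiscale patterns for the upper bound, as in [11], [12].

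### C. Contributions

Throughout, $\alpha$ and $A$ are independent of $\theta$, as in the simplified model of [1].

1. For bounded measurable data and any $T$, a measurable control is optimal exactly when it obeys an explicit feedback law, and at most one control does so (Theorem 5). No smallness, smoothness or invertibility is needed. For $\theta_1>1/3$ this law corrects the switching level of [1].
2. An optimal control exists for all data exactly when $\theta_1\le1/3$. For $\theta_1>1/3$, constant $\alpha>0$ and constant $k_1$ in an explicit interval, existence fails for every initial state once $T$ is large (Theorem 7 and Corollary 8).
3. In this last case we find the order of the loss caused by (1), for all $K,C\ge0$ (Theorem 12). The bounds match for every $T\ge1$ when the initial state and terminal weight are the stationary ones. For other initial states and terminal weights they match per unit time as $T\to\infty$.

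### D. Organization of the paper

Section II specifies the within-host model, minimizes its Hamiltonian and settles its control problem. Section III treats the diffusion model. Subsections III-A and III-B contain its specification and well-posedness, III-C the maximum principle, III-D the nonexistence results and III-E the scaling law. Section IV discusses the results and their limits.

## II. A within-host model

### A. Specification of the within-host model

Put $w_u\equiv1/(1-\theta_1u)$ and $W\equiv1/(1-\theta_1)$. The fruit volumes considered in [1] affect neither $\theta$ nor the cost, so we omit them. The state and adjoint equations are
$$\dot\theta=\alpha(1-w_u\theta),\quad\theta(0)=\theta_0,\qquad \dot p=\alpha w_up-2\theta,\quad p(T)=f'(\theta(T)), \tag{2}$$
and the cost is $\int_0^T(\theta^2+ku^2)\,dt+f(\theta(T))$.

We assume that $\theta_0\in[0,1]$, that $k>0$, that $\alpha(t)\ge0$ is bounded and measurable, and that $f\in C^2([0,1])$ is convex and nondecreasing. For each measurable $u$ with values in $[0,1]$, the linear equations (2) have unique Lipschitz solutions, with $0\le\theta\le1$ and $p\ge0$.

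### B. Minimization of the Hamiltonian

The control enters the Hamiltonian through $k(u^2-\lambda w_u)$, where $\lambda=\alpha\theta p/k\ge0$. Define
$$u_c\equiv\min\Big\{1,\frac{1-\theta_1}{2\theta_1}\Big\},\quad w_c\equiv w_{u_c},\quad \Lambda(u)\equiv\frac{2u(1-\theta_1u)^2}{\theta_1},\quad\sigma\equiv\Lambda(u_c).$$
If $\theta_1\le1/3$, then $u_c=1$ and $w_c=W$. If $\theta_1>1/3$, then
$$w_c=\frac2{1+\theta_1}<W,\qquad\sigma=\frac{(1-\theta_1)(1+\theta_1)^2}{4\theta_1^2}.$$
Define $\phi$ on $[1,W]$ by $\phi(w_u)=u^2$. Let $\psi=\phi$ on $[1,w_c]$, and let $\psi(w)=u_c^2+\sigma(w-w_c)$ on $[w_c,W]$.

**Proposition 1.** *The function $\psi$ is convex and $C^1$. It satisfies $\psi\le\phi$, with strict inequality exactly on $]w_c,W[$. For $\lambda\ge0$, the set of minimizers of $u^2-\lambda w_u$ on $[0,1]$ is*
$$\mathcal F(\lambda)=\begin{cases}\{\text{the root of }\Lambda(u)=\lambda\text{ in }[0,u_c[\,\}&\text{when }\lambda<\sigma,\\ \{u_c,1\}&\text{when }\lambda=\sigma,\\ \{1\}&\text{when }\lambda>\sigma.\end{cases}$$
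*The set of minimizers of $\psi(w)-\lambda w$ on $[1,W]$ is $\{w_u;\ u\in\mathcal F(\lambda)\}$ when $\lambda\ne\sigma$, and $[w_c,W]$ when $\lambda=\sigma$.*

*Proof.* We have $\phi'(w_u)=\Lambda(u)$ and $\Lambda'(u)=2(1-\theta_1u)(1-3\theta_1u)/\theta_1$. Since $\theta_1u_c\le1/3$, the derivative $\psi'$ increases strictly from $0$ to $\sigma$ on $[1,w_c]$, and is constant afterwards. This gives convexity and the minimizers of $\psi(w)-\lambda w$.

If $\theta_1\le1/3$, then $\psi=\phi$. If $\theta_1>1/3$, then
$$\Phi(u)\equiv u^2-u_c^2-\sigma(w_u-w_c)=\frac{\theta_1(u-u_c)^2(1-u)}{1-\theta_1u}. \tag{3}$$
Indeed, $(1-\theta_1u)\Phi(u)$ is a cubic with leading terms $-\theta_1u^3+u^2$ and a double root at $u_c$. Its third root is therefore $1/\theta_1-2u_c=1$. Formula (3) gives the comparison of $\phi$ and $\psi$.

In all cases $\psi(w)-\lambda w$ has a minimizer at which $\psi=\phi$. The minimizers of $\phi(w)-\lambda w$ are thus exactly those of $\psi(w)-\lambda w$ which lie outside $]w_c,W[$. ∎

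The strategy of [1] switches to $u=1$ at $\lambda=8/(27\theta_1^2)=\Lambda(1/(3\theta_1))$. For $\theta_1>1/3$ this level exceeds $\sigma$, and between the two levels that strategy does not minimize the Hamiltonian.

### C. Optimal control of the within-host model

For $\theta_1>1/3$, set
$$k_-\equiv\frac{2}{\sigma W^3}=\frac{8\theta_1^2(1-\theta_1)^2}{(1+\theta_1)^2},\qquad k_+\equiv\frac2{\sigma w_c^3}=\frac{\theta_1^2(1+\theta_1)}{1-\theta_1}. \tag{4}$$

**Theorem 2.** *A measurable control is optimal if and only if $u\in\mathcal F(\alpha\theta p/k)$ almost everywhere, and there is at most one such control. If $\alpha$ is a positive constant, the following also hold.*

*(i) If $\theta_1\le1/3$, or if $\theta_1>1/3$ and $k\notin\,]k_-,k_+[$, an optimal control exists for all $T$, $\theta_0$ and $f$.*

*(ii) If $\theta_1>1/3$ and $k\in\,]k_-,k_+[$, then for each $f$ and all sufficiently large $T$, no initial state admits an optimal control.*

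*Proof.* The proofs in Subsections III-B to III-D do not use the present theorem. They remain valid when $\Omega$ is reduced to a point: the gradient terms disappear, and compactness follows from the Ascoli theorem. In that form, Theorem 5 gives the first assertion and Corollary 8 gives (ii).

For (i), let $w^*$ be the relaxed minimizer of Theorem 5, with state $\theta$ and adjoint state $p$. We must show that $\Sigma=\{w_c<w^*<W\}$ is negligible. By Proposition 1, $\alpha\theta p=\sigma k$ almost everywhere on $\Sigma$. The derivative of a Lipschitz function vanishes almost everywhere on each level set. Hence, almost everywhere on $\Sigma$,
$$0=\frac{d}{dt}(\theta p)=\alpha p-2\theta^2,$$
so that $2\theta^3=\sigma k$. The same principle now gives $\dot\theta=0$, that is, $w^*=1/\theta$. If $\Sigma$ had positive measure, we would get $k=2/(\sigma w^{*3})\in\,]k_-,k_+[$, a contradiction. ∎

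For example, $\theta_1=0.6$ gives $]k_-,k_+[\,=\,]0.18,1.44[$. The values $\theta_1=0.6$ and $k=1$ used in the simulations of [1] therefore fall under (ii) when the seasonal pressure used there is replaced by a positive constant.

## III. A diffusion model

### A. Specification of the diffusion model

The following assumptions hold throughout this section.

**(H1)** The set $\Omega\subset\mathbb R^3$ is open, bounded, connected and Lipschitz. The matrix $A(x)$ is bounded, measurable, symmetric and uniformly positive definite.

**(H2)** The functions $\alpha(t,x)\ge0$, $k_1(x)>0$, $k_2(x)\ge0$ and $\theta_0(x)\in[0,1]$ are bounded and measurable. The function $f\in C^2([0,1])$ is convex and nondecreasing.

Let $Q=\,]0,T[\,\times\Omega$ and $|\cdot|_A^2=\langle A\,\cdot,\cdot\rangle$. Let $L=\operatorname{div}(A\nabla\,\cdot)$, with the no-flux condition understood weakly. Denote by $U$ the set of measurable maps $Q\to[0,1]$, and by $\mathcal R$ the set of measurable maps $Q\to[1,W]$. Maps which agree almost everywhere are identified.

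The state and adjoint state of $w\in\mathcal R$ solve
$$\partial_t\theta-L\theta+\alpha w\theta=\alpha,\qquad\theta(0)=\theta_0, \tag{5}$$
$$-\partial_tp-Lp+\alpha wp=2\theta,\qquad p(T)=k_2f'(\theta(T)). \tag{6}$$
Those of $u\in U$ are obtained with $w=w_u$. Define
$$G(w)\equiv\int_Q\theta^2+\int_\Omega k_2f(\theta(T)),$$
$$J(u)\equiv G(w_u)+\int_Qk_1u^2,\qquad \widehat J(w)\equiv G(w)+\int_Qk_1\psi(w),$$
and $J^*\equiv\inf_UJ$. The cost of [1] is $J$ with $f(\theta)=\theta^2$. We call $\widehat J$ the relaxed cost.

### B. Well-posedness of the diffusion model

We recall some standard linear theory [13]. Let
$$Y=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)').$$
For bounded $b\ge0$, $F\in L^2(0,T;H^1(\Omega)')$ and $y(0)\in L^2(\Omega)$, the equation $\partial_ty-Ly+by=F$ has a unique solution in $Y$. It obeys the comparison principle and the estimate
$$\|y\|_*^2\equiv\sup_t\|y(t)\|_{L^2}^2+\int_0^T\|y\|_{H^1}^2\le c\Big(\|y(0)\|_{L^2}^2+\int_0^T\|F\|_{(H^1)'}^2\Big). \tag{7}$$
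The constant is independent of $b$. If $b\ge b_0>0$, it can be chosen to depend only on $A$ and $b_0$. The embedding $Y\subset L^2(Q)$ is compact [14].

We also use the chain rule. If $y=(y_1,y_2,y_3)\in Y^3$ takes values in a compact box near which $\Psi$ is smooth, then $\int_\Omega\Psi(y)$ is absolutely continuous in time, with derivative $\sum_i\langle\partial_ty_i,\partial_i\Psi(y)\rangle$. This follows by mollification in time.

Given $w,\tilde w\in\mathcal R$, let $\theta,\tilde\theta$ be their states and let $p$ be the adjoint state of $w$. Set
$$B(\tilde w,w)\equiv G(\tilde w)-G(w)+\int_Q\alpha\theta p\,(\tilde w-w).$$

**Proposition 3.** *Problems (5) and (6) have unique solutions in $Y$. They satisfy $0\le\theta\le1$ and $0\le p\le\|k_2\|_\infty f'(1)+2T$. If $\theta_0\ge\epsilon$ with $0<\epsilon\le1/W$, then $\theta\ge\epsilon$. The functional $G$ is sequentially weak-star continuous on $\mathcal R$, and there is a constant $c$ such that*
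$$|B(\tilde w,w)|\le c\|\tilde w-w\|_{L^2(Q)}^2\qquad\text{for all }w,\tilde w\in\mathcal R. \tag{8}$$

*Proof.* Existence and uniqueness follow from the linear theory. The bounds follow by comparison with functions independent of $x$.

Let $w_n\to w$ weak-star, and let $z_n=\theta_n-\theta$ be the difference of the states. Then
$$\partial_tz_n-Lz_n+\alpha w_nz_n=-\alpha(w_n-w)\theta,\qquad z_n(0)=0.$$
The sequence $(z_n)$ is bounded in $Y$, hence relatively compact in $L^2(Q)$. For each $t$ we therefore have
$$\tfrac12\|z_n(t)\|_{L^2}^2\le-\int_0^t\!\!\int_\Omega\alpha(w_n-w)\theta z_n\longrightarrow0 .$$
Dominated convergence gives $G(w_n)\to G(w)$.

Next, $z=\tilde\theta-\theta$ solves $\partial_tz-Lz+\alpha wz=-\alpha(\tilde w-w)\tilde\theta$. Pairing this equation with $p$ gives
$$\int_Q2\theta z+\int_\Omega k_2f'(\theta(T))z(T)=-\int_Q\alpha(\tilde w-w)\tilde\theta p .$$
Thus $B=\int_Q\big(z^2-\alpha(\tilde w-w)zp\big)+O(\|z(T)\|_{L^2}^2)$, and (7) yields (8). ∎

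The next proposition shows that $B$ is nonnegative, and that it controls a spatial gradient.

**Proposition 4.** *(i) On some time interval, let $\theta,p$ be bounded weak solutions of the differential equations in (5) and (6) with coefficient $w$. Let $\tilde\theta$ be a bounded weak solution of the equation in (5) with coefficient $\tilde w$. Suppose that $\theta$ and $\tilde\theta$ have a positive lower bound, and put $\ell=\ln(\tilde\theta/\theta)$. Then*
$$\frac d{dt}\int_\Omega\theta p\,\ell=\int_\Omega\Big(-2\theta^2\ell+\alpha p(e^{-\ell}-1+\ell)-\alpha\theta p(\tilde w-w)+\theta p|\nabla\ell|_A^2\Big). \tag{9}$$

*(ii) For all $w,\tilde w\in\mathcal R$,*
$$B(\tilde w,w)\ge\int_Q\Big((\tilde\theta-\theta)^2+\theta p\,|\theta\nabla\tilde\theta-\tilde\theta\nabla\theta|_A^2\Big). \tag{10}$$

*Proof.* (i) The partial derivatives of $\theta p\ell$ with respect to $p$, $\theta$ and $\tilde\theta$ are $\theta\ell$, $p(\ell-1)$ and $pe^{-\ell}$. In the chain rule, the terms of order zero are
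$$(\alpha wp-2\theta)\theta\ell+\alpha(1-w\theta)p(\ell-1)+\alpha(1-\tilde w\tilde\theta)pe^{-\ell}.$$
They add up to the first three terms of (9). The diffusion terms are
$$\langle A\nabla p,\nabla(\theta\ell)\rangle-\langle A\nabla\theta,\nabla(p(\ell-1))\rangle-\langle A\nabla\tilde\theta,\nabla(pe^{-\ell})\rangle .$$
Insert $\nabla\tilde\theta=e^\ell(\nabla\theta+\theta\nabla\ell)$ and $\nabla(pe^{-\ell})=e^{-\ell}(\nabla p-p\nabla\ell)$. By symmetry of $A$, everything cancels except $\theta p|\nabla\ell|_A^2$.

(ii) Suppose first that $\theta_0$ has a positive lower bound. Integrating (9), with $\ell(0)=0$, we obtain
$$\begin{aligned}B(\tilde w,w)={}&\int_Q\Big(\tilde\theta^2-\theta^2-2\theta^2\ell+\alpha p(e^{-\ell}-1+\ell)+\theta p|\nabla\ell|_A^2\Big)\\&+\int_\Omega k_2\big(f(\tilde\theta)-f(\theta)-f'(\theta)\theta\ell\big)\Big|_{t=T}.\end{aligned} \tag{11}$$
Since $\theta\ell\le\tilde\theta-\theta$, we have $\tilde\theta^2-\theta^2-2\theta^2\ell\ge(\tilde\theta-\theta)^2$. The terminal integrand is nonnegative for the same reason, because $f$ is convex and $f'\ge0$. Finally $e^{-\ell}-1+\ell\ge0$, and $\nabla\ell=(\theta\nabla\tilde\theta-\tilde\theta\nabla\theta)/(\theta\tilde\theta)$ with $\theta\tilde\theta\le1$. This proves (10) in that case.

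In general, replace $\theta_0$ by $\max\{\theta_0,\epsilon\}$ and let $\epsilon\to0$. By (7), the states and the adjoint state converge in the norm $\|\cdot\|_*$. Fatou's lemma, along a subsequence, gives (10). ∎

### C. Optimal control of the diffusion model

**Theorem 5.** *Assume (H1) and (H2), and let $T>0$ and $\theta_1\in\,]0,1[$ be arbitrary.*

*(i) The relaxed cost has exactly one minimizer $w^*\in\mathcal R$, and $\widehat J(w^*)=J^*$. It is the only $w\in\mathcal R$ which, together with its own $\theta$ and $p$, satisfies*
$$w(t,x)\ \text{ minimizes }\ s\mapsto k_1\psi(s)-\alpha\theta p\,s\ \text{ on }[1,W],\quad\text{for a.e. }(t,x). \tag{12}$$

*(ii) For $u\in U$, the following are equivalent:*

* *(a) $u$ minimizes $J$ on $U$;*
* *(b) $u\in\mathcal F(\alpha\theta p/k_1)$ almost everywhere, where $\theta,p$ are associated with $u$;*
* *(c) $w_u=w^*$, and the set $\Sigma\equiv\{w_c<w^*<W\}$ is negligible.*

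*(iii) There is at most one optimal control. It exists if and only if $\Sigma$ is negligible, and in particular whenever $\theta_1\le1/3$.*

*Proof.* The set $\mathcal R$ is sequentially weak-star compact. By Proposition 3 and the convexity of $\psi$, the functional $\widehat J$ is sequentially weak-star lower semicontinuous. It therefore has a minimizer.

Let $w$ be any minimizer. Compare it with $w+s(\tilde w-w)$, divide by $s$ and let $s\to0^+$. By (8) and the convexity of $\psi$,
$$\int_Q\big(k_1(\psi(\tilde w)-\psi(w))-\alpha\theta p(\tilde w-w)\big)\ge0\qquad\text{for all }\tilde w\in\mathcal R .$$
Taking $\tilde w$ equal to a rational constant on an arbitrary measurable set, and to $w$ elsewhere, gives (12).

Conversely, if $w$ satisfies (12), then (10) gives
$$\widehat J(\tilde w)-\widehat J(w)\ge B(\tilde w,w)\ge\|\tilde\theta-\theta\|_{L^2(Q)}^2 . \tag{13}$$
So $w$ is a minimizer, and every other minimizer $\tilde w$ has the same state. Equation (5) then implies $\alpha\theta(\tilde w-w)=0$. Where $\alpha\theta=0$, condition (12) forces $w=\tilde w=1$, since $k_1>0$. Hence the minimizer is unique.

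For $u\in U$ we have
$$J(u)=\widehat J(w_u)+\int_Qk_1(\phi-\psi)(w_u), \tag{14}$$
so $J^*\ge\widehat J(w^*)$. For the reverse inequality, put $\kappa=\mathbf 1_\Sigma\,(w^*-w_c)/(W-w_c)$, with $\kappa=0$ if $w_c=W$. In each cell of a space-time grid of mesh $1/n$, choose a subset of $\Sigma$ whose measure is the integral of $\kappa$ over that cell. The union $\Sigma_n$ of these subsets satisfies $\mathbf 1_{\Sigma_n}\to\kappa$ weak-star.

Let $w_n$ equal $W$ on $\Sigma_n$, $w_c$ on $\Sigma\setminus\Sigma_n$, and $w^*$ elsewhere. Since $\psi$ is affine on $[w_c,W]$, we have $w_n\to w^*$ and $\phi(w_n)=\psi(w_n)\to\psi(w^*)$ weak-star. The costs of the corresponding controls tend to $\widehat J(w^*)$. This proves (i).

By (14) and Proposition 1, (a) is equivalent to (c). By Proposition 1 again, (b) means that $w_u$ satisfies (12) and avoids $]w_c,W[$. By (i), this is also equivalent to (c). Assertion (iii) follows, because $w_c=W$ when $\theta_1\le1/3$. ∎

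Let $\theta^*,p^*$ be associated with $w^*$. We record that, for every $u\in U$,
$$J(u)-J^*=B(w_u,w^*)+\int_Q\big(k_1(u^2-\psi(w^*))-\alpha\theta^*p^*(w_u-w^*)\big). \tag{15}$$
The last integrand is nonnegative, by (12) and the inequality $\psi\le\phi$.

The computation of the optimum was left open in [1]. Proposition 4 allows the conditional gradient method of Frank and Wolfe [15] to be applied.

**Corollary 6.** *Start from any $w_0\in\mathcal R$. Given $w_n$, with state $\theta_n$ and adjoint state $p_n$, set*
$$u_n=\max\mathcal F(\alpha\theta_np_n/k_1),\qquad w_{n+1}=w_n+\tfrac2{n+2}(w_{u_n}-w_n).$$
*Then $\|\theta_n-\theta^*\|_{L^2(Q)}^2\le\widehat J(w_n)-J^*=O(1/n)$.*

*Proof.* Put $e_n=\widehat J(w_n)-J^*$, $s_n=2/(n+2)$ and $I_n(w)=\int_Q(k_1\psi(w)-\alpha\theta_np_nw)$. The convex functional $I_n$ is minimized by $w_{u_n}$. Therefore
$$I_n(w_n)-I_n(w_{u_n})\ge I_n(w_n)-I_n(w^*)=e_n+B(w^*,w_n)\ge e_n .$$
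With (8), this gives $e_{n+1}\le(1-s_n)e_n+c's_n^2$ for a constant $c'$. By induction, $e_n\le4c'/(n+2)$ for $n\ge1$. The estimate for the states is (13). ∎

### D. Nonexistence of optimal controls

Let $\theta_1>1/3$, and let $\alpha$ be defined and bounded for all $t>0$, with $\alpha\ge\alpha_0>0$. A *singular regime* is a bounded triple $(\bar\theta,\bar p,\bar w)$ on $]0,\infty[\,\times\Omega$ which solves the differential equations in (5) and (6), and which satisfies, for some $\delta>0$,
$$\alpha\bar\theta\bar p=\sigma k_1,\qquad\bar\theta\ge\delta,\qquad\bar p\ge\delta,\qquad w_c+\delta\le\bar w\le W-\delta .$$
No initial or terminal condition is imposed on it.

**Theorem 7.** *Suppose that a singular regime exists. There is $T_0$, independent of $T$ and $\theta_0$, such that for $T>2T_0$,*
$$(\theta^*,p^*,w^*)=(\bar\theta,\bar p,\bar w)\quad\text{a.e. on }]T_0,T-T_0[\,\times\Omega .$$
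*In particular, for $T>2T_0$ no initial state admits an optimal control.*

*Proof.* The constants in this proof are independent of $T$ and $\theta_0$. The comparison principle gives
$$\theta^*\ge(1-e^{-\alpha_0Wt})/W,\qquad p^*\le\max\{2/\alpha_0,\ \|k_2\|_\infty f'(1)\}.$$
For $t\in[1,T]$, the functions $\ell=\ln(\theta^*/\bar\theta)$, $q=\theta^*p^*$ and $\bar q=\bar\theta\bar p$ are thus uniformly bounded. So is
$$E(t)\equiv\int_\Omega(\bar q-q)\,\ell ,$$
say $|E|\le E_0$. Apply (9) twice, exchanging the roles of the two triples, and add. After discarding nonnegative terms we get
$$E'\ge\int_\Omega\Big(2(\theta^{*2}-\bar\theta^2)\ell+\bar q|\nabla\ell|_A^2+\alpha(w^*-\bar w)(q-\bar q)\Big).$$
By (12) and Proposition 1, $w^*=W$ where $q>\bar q$, and $w^*\le w_c$ where $q<\bar q$. Hence $(w^*-\bar w)(q-\bar q)\ge\delta|q-\bar q|$. It follows that, for some $c_1>0$,
$$E'\ge c_1D,\qquad D\equiv\|\ell\|_{H^1(\Omega)}^2+\|q-\bar q\|_{L^1(\Omega)} .$$
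On the other hand, the Sobolev inequality and the bound on $q-\bar q$ give
$$|E|\le\|\ell\|_{L^6}\|q-\bar q\|_{L^{6/5}}\le c_2D^{1/2}D^{5/6}=c_2D^{4/3}.$$
Thus $E'\ge c_3|E|^{3/4}$ almost everywhere on $[1,T]$, with $c_3>0$.

If $E(t)>0$, then $E^{1/4}$ increases at rate at least $c_3/4$ on $[t,T]$. Hence $T-t\le4E_0^{1/4}/c_3$. If $E(t)<0$, the same argument backwards in time gives $t-1\le4E_0^{1/4}/c_3$.

Set $T_0=1+4E_0^{1/4}/c_3$. On $]T_0,T-T_0[$ we have $E=0$, and therefore $D=0$ almost everywhere. So $\theta^*=\bar\theta$ and $p^*=\bar p$ there, and (5) gives $w^*=\bar w$. The set $\Sigma$ has positive measure, and Theorem 5 excludes an optimal control. ∎

**Corollary 8.** *Let $\theta_1>1/3$. The conclusion of Theorem 7 holds in each of the following cases.*

*(i) $\alpha$ and $k_1$ are positive constants, and $k_-<k_1<k_+$.*

*(ii) $\alpha=\alpha(x)\ge\alpha_0>0$ is arbitrary, and $k_1(x)$ is a suitably chosen weight, bounded above and away from zero.*

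*In both cases, if $f(\theta)=\theta^2$, there are $\theta_0$ and $k_2$ for which no optimal control exists for any $T>0$. The bound $1/3$ in Theorem 5 is therefore sharp for every $\Omega$, $A$ and $T$.*

*Proof.* For (i), take
$$\bar\theta=(\sigma k_1/2)^{1/3},\qquad\bar w=1/\bar\theta,\qquad\bar p=2\bar\theta^2/\alpha . \tag{16}$$
These constants solve both equations, and $\alpha\bar\theta\bar p=\sigma k_1$. By (4), $w_c<\bar w<W$.

For (ii), fix a constant $\bar w\in\,]w_c,W[$ and put $\bar\theta=1/\bar w$. Solve $-L\bar p+\alpha\bar w\bar p=2\bar\theta$ by the Lax-Milgram theorem. Comparison with constants gives $2\bar\theta^2/\|\alpha\|_\infty\le\bar p\le2\bar\theta^2/\alpha_0$. It remains to set $k_1=\alpha\bar\theta\bar p/\sigma$.

In either case, let $f(\theta)=\theta^2$, $\theta_0=\bar\theta$ and $k_2=\bar p/(2\bar\theta)$. The regime then meets the initial and terminal conditions and satisfies (12). By Theorem 5, $w^*=\bar w$ on all of $Q$, and there is no optimal control. ∎

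### E. The cost of Lipschitz controls

We now compare $J^*$ with the best cost in the class $U^{K,C}\subset U$ defined by (1). Set
$$\Delta_T(K,C)\equiv\inf_{U^{K,C}}J-J^*,\qquad\varepsilon(K,C)\equiv\frac1{1+C+\min\{K^{3/4},\,K^{2/3}(1+C)^{2/9}\}} .$$
The main case is described by the following assumption.

**(H3)** We have $f(\theta)=\theta^2$ and $\theta_1>1/3$. The coefficients $\alpha$ and $k_1$ are positive constants, with $k_-<k_1<k_+$.

Under (H3) we use the constants (16). We call $\theta_0=\bar\theta$, $k_2=\bar\theta/\alpha$ the *stationary data*. For any control $u$ with state $\theta$, the deviation $z=\theta-\bar\theta$ solves
$$\partial_tz-Lz+\alpha w_uz=-\alpha\bar\theta(w_u-\bar w). \tag{17}$$
The symbol $\lesssim$ denotes inequality up to a constant which depends only on $\Omega,A,\alpha,k_1$ and $\theta_1$.

We begin with the lower estimate. Recall that the function $\Phi\ge0$ of (3) vanishes only at $u_c$ and at $1$.

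**Proposition 9.** *Assume (H3). Let $u\in U^{K,C}$, and let $I\subset\,]0,T[$ be an open interval of length $1$. Then*
$$\int_I\!\int_\Omega\big(\Phi(u)+z^2+|\nabla z|^2\big)\gtrsim\varepsilon(K,C).$$

*Proof.* Let $\eta>0$ be any upper bound for the integral. We must show that $\eta\gtrsim\varepsilon(K,C)$, and we may assume $\eta\le1$.

Define $\bar u\in\,]u_c,1[$ by $w_{\bar u}=\bar w$, and put $\delta=\frac12\min\{\bar u-u_c,1-\bar u\}$. Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and set
$$g=\Pi\big((u-\bar u)/\delta\big),\qquad S_t=\{x\in\Omega;\ |u(t,x)-\bar u|<\delta\}.$$
By (3), $\int_I|S_t|\,dt\lesssim\eta$. The product $(w_u-\bar w)g$ is nonnegative everywhere. Outside $S_t$ it has a positive lower bound, and $|g|=1$.

By (1), $\|\partial_tu(t)\|_{H^1}\le K$ for almost every $t$. Hölder's inequality and the embedding $H^1\subset L^6$ give
$$\|\nabla g(t)\|_{L^1(\Omega)}\lesssim C|S_t|^{1/2},\qquad\|\partial_tg(t)\|_{L^1(\Omega)}\lesssim K|S_t|^{5/6}. \tag{18}$$

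*Step 1: an interpolation inequality.* Write $\|\cdot\|_1$ for the norm of $L^1(I\times\Omega)$. We claim that every $\gamma\in W^{1,1}(I\times\Omega)$ with $|\gamma|\le1$ satisfies
$$1\lesssim\|g-\gamma\|_1+\eta^{1/2}\big(1+\|\nabla_{t,x}\gamma\|_1\big). \tag{19}$$
Take $\zeta\in C_c^\infty(I\times\Omega)$, nonnegative and of integral $1$, fixed up to translation in time. Let $\gamma_h$ be the space-time mollification of $\gamma$ at a scale $h\le h_0$, where $h_0>0$ depends only on $\zeta$ and $\Omega$. On the support of $\zeta$ we have $|\gamma_h|\le1$ and $|\nabla_{t,x}\gamma_h|\lesssim1/h$, and the $L^1$ norm of $\gamma-\gamma_h$ there is at most $h\|\nabla_{t,x}\gamma\|_1$.

Testing (17) with $\zeta\gamma_h$ gives $|\int\zeta\gamma_h(w_u-\bar w)|\lesssim\eta^{1/2}/h$. We also have $1\lesssim\eta+\int\zeta g(w_u-\bar w)$. Hence, for a constant $c_1$,
$$1\le c_1\big(\eta+\|g-\gamma\|_1+h\|\nabla_{t,x}\gamma\|_1+\eta^{1/2}/h\big).$$
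If $2c_1\eta^{1/2}\le h_0$, the choice $h=2c_1\eta^{1/2}$ proves (19). Otherwise $1\lesssim\eta^{1/2}$, and (19) is immediate.

*Step 2: the choice $\gamma=g$.* By (18), (19) and Jensen's inequality, $1\lesssim\eta^{1/2}+C\eta+K\eta^{4/3}$. Therefore
$$1/\eta\lesssim1+C+K^{3/4}. \tag{20}$$

*Step 3: a choice independent of $x$.* Let $m(t)$ be the mean of $g(t)$ over $\Omega$, and take $\gamma=\Pi(2m)$. The $L^1$ Poincaré inequality and (18) give $\|g(t)-m(t)\|_{L^1(\Omega)}\lesssim C|S_t|^{1/2}$. Outside $S_t$ we have $g=\Pi(2g)$, so
$$\|g(t)-\gamma(t)\|_{L^1(\Omega)}\le2|S_t|+2\|g(t)-m(t)\|_{L^1(\Omega)}\lesssim(1+C)|S_t|^{1/2}.$$
The derivative $\gamma'$ vanishes almost everywhere on $\{|m|\ge1/2\}$. If $|m(t)|<1/2$, then $|g-m|\ge1/2$ outside $S_t$, and so
$$|\Omega|\le|S_t|+2\|g(t)-m(t)\|_{L^1(\Omega)}\lesssim(1+C)|S_t|^{1/2}.$$
At such times $|S_t|^{-1/6}\lesssim(1+C)^{1/3}$. By (18), we conclude that $|\gamma'(t)|\lesssim K(1+C)^{1/3}|S_t|$ for almost every $t$. Now (19) gives $1\lesssim(1+C)\eta^{1/2}+K(1+C)^{1/3}\eta^{3/2}$. Therefore
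$$1/\eta\lesssim(1+C)^2+K^{2/3}(1+C)^{2/9}. \tag{21}$$

If $1+C\ge K^{3/8}$, the minimum in $\varepsilon(K,C)$ is $K^{3/4}$, and (20) is the desired bound. If $1+C\le K^{3/8}$, the minimum is $K^{2/3}(1+C)^{2/9}$. This number is then at least $(1+C)^2$, and (21) is the desired bound. ∎

To attain the exponent $3/4$, the control must switch between its two preferred values in one very small region at a time. The interface left behind must also occupy very little volume. The next proposition achieves both by making the interface thinner at greater distances from the region being switched. The switching proceeds nearly in order of increasing $x_1$, which will keep the gradient of the state small.

**Proposition 10.** *Let $R_0=[0,1]^3$ and $r=2^{-N}$, where $N\ge0$ is an integer. There are a path $v:[0,1]\to H^1(R_0;[0,1])$ and a measurable function $\xi:R_0\to[0,1]$ such that $v(0)=0$, $v(1)=1$ and, for all $s,s'\in[0,1]$,*
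$$\|v(s)-v(s')\|_{H^1}\lesssim r^{-5/2}|s-s'|,\qquad\|\nabla v(s)\|_{L^2}\lesssim r^{-3/2},$$
$$\big|\{v(s)\ne\mathbf 1_{\{\xi\le s\}}\}\big|\lesssim r^3,\qquad|\xi(x)-x_1|\le r^{7/8}\quad\text{a.e.}$$
*The constants are absolute. For $N=0$ one can take $\nabla v=0$.*

*Proof.* For $N=0$ take $v(s)=s$ and $\xi=1$. Let $N\ge1$. Distances are measured in the maximum norm, and a dyadic cube of generation $j$ is closed and has side $2^{-j}$.

*Step 1: ordering the cubes.* Put $M=\lceil7N/8\rceil$ and $a=2^{-M}\le r^{7/8}$. Divide $R_0$ into the slabs $\{la\le x_1\le(l+1)a\}$.

Numbering the eight children of each dyadic cube defines a lexicographic order on the cubes of generation $N$. In that order, the descendants of any dyadic cube are consecutive. List the cubes of generation $N$ as $P_1,\dots,P_{8^N}$, slab after slab with $l$ increasing, and lexicographically within each slab. Let $E_n=P_1\cup\dots\cup P_n$ and $E_0=\emptyset$.

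*Step 2: the profiles.* For $0\le j\le N$ put
$$\omega_j=2^{-\min\{j,N-j\}/2},\qquad h_j=r^34^j\omega_j,\qquad e_j=4^{-j}r^{-3/2}\omega_j^{-1/2}.$$
Then $h_N=r$, $2\le h_{j+1}/h_j\le8$, $\sum_j\omega_j\lesssim1$ and $e_j^2=4^{-j}/h_j$. For a cube $R$ of generation $j$, define
$$R^+=\{x\in R_0;\ \operatorname{dist}(x,R)<2^{1-j}\},\qquad\zeta_R=\min\{1,(2-2^j\operatorname{dist}(\cdot,R))_+\}.$$
For $n\ge1$, let $R_0\supset R_1\supset\dots\supset R_N=P_n$ be the ancestors of $P_n$. Set
$$H_n=\max_jh_j\zeta_{R_j},\qquad v_n=\big(1-\operatorname{dist}(\cdot,E_n)/H_n\big)_+,\qquad \Gamma_n=\{0<v_n<1\}.$$
Set also $v_0=0$ and $\Gamma_0=\emptyset$. The function $H_n$ is $1$-Lipschitz, and $h_0\le H_n\le r$.

*Step 3: estimates for one profile.* Consider the shell $R_j^+\setminus R_{j+1}^+$, with $R_{N+1}^+=\emptyset$. On this shell $\zeta_{R_i}=0$ for $i>j$, and $\zeta_{R_i}=1$ for $i=\max\{j-1,0\}$. Thus $h_j/8\le H_n\le h_j$, and $|\nabla v_n|\lesssim h_j^{-1}\mathbf 1_{\Gamma_n}$ almost everywhere on the shell. We claim that
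$$|\Gamma_n\cap(R_j^+\setminus R_{j+1}^+)|\lesssim4^{-j}h_j=r^3\omega_j . \tag{22}$$

For $j=N$ this follows from $|R_N^+|\lesssim r^3$. For $j<N$, cut $R_0$ into cells by the grid planes of generation $j+1$ and by the two planes bounding the slab of $P_n$. By Step 1, a cell not contained in $R_{j+1}$ either lies in $E_n$ or has interior disjoint from $E_n$.

Let $x\in\Gamma_n$ belong to the shell, and let $x'$ be a nearest point of $E_n$. Since $|x-x'|<h_j\le2^{-j}\le\operatorname{dist}(x,R_{j+1})$, the point $x'$ is outside $R_{j+1}$. It therefore belongs to a cell contained in $E_n$, and $x$ does not belong to that cell. So $x$ is within $h_j$ of a cutting plane. Only a bounded number of these planes pass within $h_j$ of $R_j^+$, which proves (22).

The integral of $|\nabla v_n|^2$ over the shell is consequently $\lesssim e_j^2$. We also have $e_{j+1}^2\le e_j^2/8$ and $|R_j^+|\lesssim8^{-j}\le e_j^2$. Summing over shells gives
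$$|\Gamma_n|\lesssim r^3,\qquad\|v_n\|_{H^1(R_j^+)}\lesssim e_j\quad(0\le j\le N). \tag{23}$$
In particular, $\|v_n\|_{H^1(R_0)}\lesssim e_0=r^{-3/2}$.

*Step 4: length of the path.* Suppose that $P_{n-1}$ and $P_n$ lie in the same slab, and that their smallest common ancestor $R$ has generation $j$. Outside $R^+$ we have $H_n=H_{n-1}\le r$ and $\operatorname{dist}(\cdot,P_n)>r$, so $v_n=v_{n-1}$. By (23), $\|v_n-v_{n-1}\|_{H^1}\lesssim e_j$.

Within one slab, a given cube $R$ arises in this way at most seven times. The slab meets the interiors of $4^j\max\{1,2^{j-M}\}$ cubes of generation $j$. The step which adds the first cube of the slab has norm $\lesssim e_0$. Summing over the cubes $P_n$ of one slab, we obtain
$$\begin{aligned}\sum_n\|v_n-v_{n-1}\|_{H^1}&\lesssim r^{-3/2}\sum_{j=0}^N(1+2^{j-M})\,2^{\min\{j,N-j\}/4}\\&\lesssim r^{-3/2}\big(2^{N/8}+2^{N-M}\big)\lesssim a\,r^{-5/2}.\end{aligned} \tag{24}$$
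The last inequality uses $N-M\ge N/8-1$.

*Step 5: parametrization.* Choose $0=s_0<s_1<\dots<s_{8^N}=1$ as follows. The intervals $[s_{n-1},s_n]$ belonging to slab $l$ fill $[la,(l+1)a]$, with lengths proportional to the positive numbers $\|v_n-v_{n-1}\|_{H^1}$. Let $v(s_n)=v_n$, interpolate linearly in $s$, and let $\xi=s_n$ on the interior of $P_n$.

The first two estimates of the proposition follow from (24) and (23), and clearly $|\xi-x_1|\le a$. For $s_{n-1}\le s<s_n$, the function $\mathbf 1_{\{\xi\le s\}}$ equals $\mathbf 1_{E_{n-1}}$ almost everywhere. The latter agrees with $v(s)$ outside $\Gamma_{n-1}\cup\Gamma_n\cup P_n$, a set of measure $\lesssim r^3$. ∎

**Proposition 11.** *Assume (H3), with the stationary data. Then $\Delta_T(K,C)\lesssim T\varepsilon(K,C)$ for all $T\ge1$ and $K,C\ge0$.*

*Proof.* Here $w^*=\bar w$ on $Q$, and all states lie in $[1/W,1]$. In (11) we therefore have $|\ell|\lesssim|z|$ and $|\nabla\ell|\lesssim|\nabla z|$. Taylor's formula gives $B(w_u,\bar w)\lesssim\|z\|_*^2$. The last integrand of (15) equals $k_1\Phi(u)$, so
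$$J(u)-J^*\lesssim\int_Q\Phi(u)+\|z\|_*^2 . \tag{25}$$
Since $\alpha w_u\ge\alpha>0$, estimate (7) applies to (17) with a constant independent of $T$.

Multiplying $K$ and $C$ by a fixed constant changes $\varepsilon(K,C)$ by a bounded factor. It is thus enough to construct controls in $U^{cK,cC}$ with $c\lesssim1$.

Put $\mu=(\bar w-w_c)/(W-w_c)\in\,]0,1[$. Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\mu[$ and to $0$ on $[\mu,1[$. In both constructions below,
$$u=u_c+(1-u_c)V,\qquad w^0=w_c+(W-w_c)V^0,$$
where $V$ has values in $[0,1]$ and $V^0$ has values in $\{0,1\}$. Then
$$\Phi(u)+|w_u-w^0|\lesssim\mathbf 1_{\{V\ne V^0\}}. \tag{26}$$
We apply Proposition 10 on a cube containing $\Omega$, by an affine rescaling which only affects constants. We still write $x_1\in[0,1]$ for the rescaled first coordinate.

*Step 1: stripes in space.* We first obtain an excess cost $\lesssim T/(1+C)$. For $C<1$, the control $u=0$ suffices.

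For $C\ge1$, put $\tau=C^{-1/2}$ and $V^0=\chi(x_1/\tau)$. Let $V$ be the average of $V^0$ over $[x_1-\tau^3,x_1]$. Outside a subset of $\Omega$ of measure $\lesssim\tau^2$ we have $V=V^0$ and $\nabla V=0$, while $|\nabla V|\lesssim\tau^{-3}$ almost everywhere. Hence $\|\nabla u\|_{L^2}\lesssim\tau^{-2}=C$, and $u$ is independent of time.

The function $w^0-\bar w$ is periodic in $x_1$ with mean zero. It is therefore the $x_1$-derivative of a Lipschitz function of size $\lesssim\tau$. Integration by parts and the trace theorem give $\|w^0-\bar w\|_{(H^1)'}\lesssim\tau$. By (7), (17), (25) and (26), $J(u)-J^*\lesssim T\tau^2=T/C$.

This proves the proposition for $K<1$. From now on let $K\ge1$.

*Step 2: periodic switching in time.* Let $r\le1$ be the smallest number of the form $2^{-N}$ such that $r\ge\max\{K^{-1/4},(1+C)^{-2/3}\}$. Set
$$\tau=r^{1/6}K^{-1/3},\qquad\mu_0=\min\{\mu,1-\mu\},\qquad\beta=\mu_0\tau^2r^{-3}.$$
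Then $\tau\le1$ and $\beta=\mu_0(r^4K)^{-2/3}\le\mu_0$. Moreover,
$$\beta r^3\le\tau^2,\qquad\beta\tau=\mu_0r^{-5/2}/K,\qquad\tau^2\lesssim\max\{K^{-3/4},K^{-2/3}(1+C)^{-2/9}\}. \tag{27}$$
Take $v,\xi$ from Proposition 10. Writing $s\in[0,1[$ for the fractional part of $t/\tau$, define
$$V(t)=\begin{cases}v(s/\beta)&\text{when }0\le s\le\beta,\\1&\text{when }\beta\le s\le\mu,\\1-v((s-\mu)/\beta)&\text{when }\mu\le s\le\mu+\beta,\\0&\text{when }\mu+\beta\le s<1,\end{cases}$$
and $V^0(t,x)=\chi(t/\tau-\beta\xi(x))$.

By (27), the Lipschitz constant of $t\mapsto u(t)\in H^1$ is $\lesssim r^{-5/2}/(\beta\tau)\lesssim K$. If $r=1$, then $\nabla u=0$. If $r<1$, then $C\ge1$ and $\|\nabla u\|_{L^2}\lesssim r^{-3/2}\le2C$. So $u\in U^{cK,cC}$. Proposition 10 also gives
$$|\{V\ne V^0\}\cap Q|\lesssim T\beta r^3\le T\tau^2 . \tag{28}$$

*Step 3: the response of the state.* Put $\nu_m=2\pi m/\tau$. The Fourier series of $\chi$ gives
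$$w^0-\bar w=\sum_{m\ne0}c_m\,e^{i\nu_mt}e^{-2\pi im\beta\xi(x)},\qquad|c_m|\lesssim1/|m| .$$
The operator $-L$ is self-adjoint and nonnegative in $L^2(\Omega)$, with form domain $H^1(\Omega)$. For real $|\nu|\ge1$, the spectral theorem shows that $(i\nu-L)^{-1}$ has norm $\lesssim|\nu|^{-1}$ on $L^2$ and on $H^1$, and norm $\lesssim|\nu|^{-1/2}$ from $L^2$ to $H^1$. Define
$$Z_m=c_m(i\nu_m-L)^{-1}e^{-2\pi im\beta\xi},\qquad Z=\sum_{m\ne0}e^{i\nu_mt}Z_m .$$
Then $\|Z_m\|_{L^2}\lesssim\tau/m^2$.

To estimate the $H^1$ norm, write $e^{-2\pi im\beta\xi}=e^{-2\pi im\beta x_1}+\rho_m$. The first term has $H^1$ norm $\lesssim|m|$. The second satisfies
$$|\rho_m|^2\lesssim\min\{1,|m|\beta r^{7/8}\}^2\le\big(|m|\beta r^{7/8}\big)^{12/7}\le|m|^{12/7}\beta^{1/2}r^{3/2}\le|m|^{12/7}\tau .$$
The resolvent bounds now give
$$\|Z_m\|_{H^1}^2\lesssim\tau^2\big(|m|^{-2}+|m|^{-9/7}\big),$$
which is summable in $m$. Hence $Z$ is a real element of $Y$ which solves $\partial_tZ-LZ=w^0-\bar w$. The $L^2$ bounds and Parseval's identity give $\sup_t\|Z(t)\|_{L^2}\lesssim\tau$ and $\|Z\|_*^2\lesssim T\tau^2$.

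By (17), the function $y=z+\alpha\bar\theta Z$ solves
$$\partial_ty-Ly+\alpha w_uy=-\alpha\bar\theta(w_u-w^0)+\alpha^2\bar\theta w_uZ,\qquad y(0)=\alpha\bar\theta Z(0).$$
From (7), (26) and (28) we get $\|y\|_*^2\lesssim T\tau^2$, and so $\|z\|_*^2\lesssim T\tau^2$. Then (25) gives $J(u)-J^*\lesssim T\tau^2$.

By (27), the better of the controls from Steps 1 and 2 has excess cost $\lesssim T\varepsilon(K,C)$. ∎

**Theorem 12.** *Assume (H1) and (H2). Let $f(\theta)=\theta^2$, and let $\alpha$ and $k_1$ be positive constants.*

*(i) Suppose that $\theta_1>1/3$ and $k_-<k_1<k_+$. Let $T_0$ be given by Theorem 7, and put*
$$d_0=\|\theta_0-\bar\theta\|_{L^2(\Omega)}+\|k_2-\bar\theta/\alpha\|_{L^1(\Omega)} .$$
*There is $c\ge1$, depending only on $\Omega,A,\alpha,k_1$ and $\theta_1$, such that for all $K,C\ge0$ and $T\ge2T_0+1$,*
$$c^{-1}(T-2T_0)\,\varepsilon(K,C)\le\Delta_T(K,C)\le c\,\big(T\varepsilon(K,C)+d_0\big).$$
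*For the stationary data this holds with $T_0=d_0=0$. For any $\theta_0$ and $k_2$, the lower and upper limits of $\Delta_T(K,C)/T$ as $T\to\infty$ lie between $c^{-1}\varepsilon(K,C)$ and $c\,\varepsilon(K,C)$.*

*(ii) For all other values of $\theta_1$ and $k_1$, the loss $\Delta_T(K,C)$ is bounded independently of $T$, $K$ and $C$.*

*Proof.* (i) Let $u\in U^{K,C}$. By (10), (15) and Theorem 7,
$$J(u)-J^*\ge\int_{T_0}^{T-T_0}\!\!\int_\Omega\big(k_1\Phi(u)+z^2+\bar\theta^3\bar p\,|\nabla z|_A^2\big).$$
For the stationary data this holds with $T_0=0$. The time interval contains at least $(T-2T_0)/2$ disjoint open intervals of length $1$. Applying Proposition 9 to each of them gives the lower bound.

For a fixed control, the $L^2$ distance between two states is at most $e^{-\alpha t}$ times its initial value. Replacing $(\theta_0,k_2)$ by the stationary data therefore changes $J(u)$ by an amount $\lesssim d_0$, uniformly in $u$ and $T$. The same is then true of $\Delta_T(K,C)$. Proposition 11 gives the upper bound.

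(ii) Let $\bar w$ now minimize $w^{-2}+k_1\psi(w)$ on $[1,W]$, and put $\bar\theta=1/\bar w$ and $\bar p=2\bar\theta^2/\alpha$. The first-order condition and the convexity of $\psi$ show that $\bar w$ also minimizes $k_1\psi(w)-2\bar\theta^3w$.

If $\bar w$ belonged to $]w_c,W[$, we would have $\theta_1>1/3$ and $2\bar\theta^3=\sigma k_1$. By (4) this would give $k_-<k_1<k_+$, which is excluded. Since $\alpha\bar\theta\bar p=2\bar\theta^3$, Theorem 5 shows that the constant control corresponding to $\bar w$ is optimal for the data $\theta_0=\bar\theta$, $k_2=\bar\theta/\alpha$.

This control lies in every $U^{K,C}$, so $\Delta_T(K,C)=0$ for those data. The comparison of data used in (i) completes the proof. ∎

## IV. Discussion

The behaviour of both models is governed by the shape of the treatment cost $u^2$ as a function of the removal factor $w_u$. For $\theta_1\le1/3$ this function is convex, and a unique optimal control always exists. For larger $\theta_1$, an effort strictly between $u_c$ and $1$ is more expensive than a fine alternation of these two levels with the same average effect. When the best average effect lies in that range on a set of positive measure, the infimum is not attained.

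Under (H3), the restrictions (1) limit how fine the alternation can be. For $K\ge1$, Theorem 12 distinguishes three regimes.

| Range of $C$ | Order of the long-run loss per unit time | A strategy attaining this order |
|---|---|---|
| $1+C\le K^{3/8}$ | $K^{-2/3}(1+C)^{-2/9}$ | periodic switching, by cells whose size is set by $C$ |
| $K^{3/8}\le1+C\le K^{3/4}$ | $K^{-3/4}$ | periodic switching, by cells whose size is set by $K$ |
| $1+C\ge K^{3/4}$ | $(1+C)^{-1}$ | fixed stripes |

Spatially uniform treatments correspond to $C=0$, and their loss is of order $K^{-2/3}$. So when $K$ and $C$ are large, nonuniform treatments do better, even if all the data are uniform in space.

These results have limits. The proofs require $\alpha$ and $A$ to be independent of the state. The uniqueness theorem concerns the full class $U$, and says nothing about uniqueness within $U^{K,C}$. The scaling law is proved for constant $\alpha$ and $k_1$ in dimension three, and its constants are not identified. For nonstationary data on a fixed horizon, its upper bound contains the additional term $d_0$, so the rate in $K$ and $C$ remains open in that case.
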